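# A short proof of the redundancy of constraints in the standard formulation for the clique partitioning problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The clique partitioning problem asks for a partition of an edge-weighted complete graph with the largest total weight inside the parts. Miyauchi and Sukegawa (Optim Lett 9:199–207, 2015) showed that the transitivity constraints $x_{ij}+x_{jk}-x_{ik}\le 1$ whose weights $c_{ij}$ and $c_{jk}$ are both negative can be deleted from its standard formulation, and from the linear programming relaxation, without changing the set of optimal solutions. In this note, we prove both statements by one argument of a few lines. It compares the rows of a solution in the maximum norm, and uses no connected components, paths, or induction. A variant of the argument shows that, for any fixed $\lambda\in[0,1]$, one may instead delete the constraints with $c_{ij}+c_{jk}<\lambda c_{ik}$.

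**Keywords** Graph partitioning · Integer linear programming · Transitivity constraints · Fréchet embedding

## 1 Introduction

The clique partitioning problem (CPP for short) is a basic model of clustering. An instance is a complete undirected graph $G=(V,E,c)$ with $V=\{1,2,\ldots,n\}$, in which each edge $\{i,j\}$ has a real weight $c_{ij}=c_{ji}$ of arbitrary sign. The task is to partition $V$ so that the edges inside the parts have the largest possible total weight.

The standard formulation is due to Grötschel and Wakabayashi [5]. It has one variable $x_{ij}=x_{ji}$ for each edge, indicating whether $i$ and $j$ lie in the same part:

$$
\begin{array}{lll}
\text{(P): max.} & \displaystyle\sum_{\{i,j\}\in E} c_{ij}x_{ij} & \\
\text{s. t.} & x_{ij}+x_{jk}-x_{ik}\le 1 & \forall\text{ distinct } i,j,k\in V,\\
& x_{ij}\in\{0,1\} & \forall \{i,j\}\in E.
\end{array}
$$

The inequalities are known as *transitivity constraints*. The triples $(i,j,k)$ and $(k,j,i)$ name the same constraint, so there are $3\binom n3$ of them. We call a class of constraints *redundant* if deleting the whole class leaves the set of optimal solutions unchanged.

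Dinh and Thai [2,3] found a redundant class for modularity maximization, a special case of CPP. Miyauchi and Sukegawa [9] extended their result to arbitrary weights: the constraints with $c_{ij}<0$ and $c_{jk}<0$ are redundant in (P) and in its linear programming relaxation. Further reduced formulations appear in [6,8]. Recently, Sukegawa [10] answered the integer case of a question in [9] by proving that the larger class given by $c_{ij}+c_{jk}<0$ is redundant in (P). On experimental evidence, he suggested that the class given by $c_{ij}+c_{jk}<c_{ik}$ may also be redundant.

The proofs in [2,9] treat the integer program and its relaxation separately. For the integer program, a cut argument shows that each component of an optimal solution is connected by nonnegative edges, and an induction shows that the component is a clique. For the relaxation, an optimal solution is compared with a shortest-path metric. This requires an induction along paths, a truncation of the distances at 1, and a check that the truncation preserves the triangle inequalities. The proof in [10] is an induction on the number of vertices, using minimum cuts and contraction.

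In this note, we give one direct proof of both results of [9]. From [2,9] we keep the plan of comparing an optimal solution with a metric that dominates it and agrees with it on the nonnegative edges. The simplification lies in the choice of that metric: we take the maximum-norm distance between the rows of the solution. This is the formula of Fréchet's classical embedding of a finite metric space into $\ell_\infty$ (see [7, Chap. 15]), applied to a matrix that is not yet known to be a metric. Each required property can then be read off from the definition.

As a separate result, we show that the class given by $c_{ij}+c_{jk}<\lambda c_{ik}$ is redundant in (P) and in its relaxation for any fixed $\lambda\in[0,1]$. For (P), the case $\lambda=0$ is the theorem of [10], and the case $\lambda=1$ confirms the suggestion made there. To our knowledge, only the integer case with $\lambda=0$ had been proved before.

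## 2 Main results

### 2.1 Redundant constraints determined by signs of weights

The reduced formulation of Miyauchi and Sukegawa is

$$
\begin{array}{lll}
\text{(RP): max.} & \displaystyle\sum_{\{i,j\}\in E} c_{ij}x_{ij} & \\
\text{s. t.} & x_{ij}+x_{jk}-x_{ik}\le 1 & \forall\text{ distinct } i,j,k\in V,\ \ c_{ij}\ge 0\vee c_{jk}\ge 0,\\
& x_{ij}\in\{0,1\} & \forall \{i,j\}\in E.
\end{array}
$$

We write $(\overline{\mathrm P})$ and $(\overline{\mathrm{RP}})$ for the relaxations in which the variables range over $[0,1]$.

Throughout, we use the variables $d_{ij}=1-x_{ij}$ and set $d_{ii}=0$, so that a solution is a symmetric matrix $\boldsymbol d$. Each problem then minimizes $c(\boldsymbol d)=\sum_{\{i,j\}\in E}c_{ij}d_{ij}$, and the constraint for $(i,j,k)$ becomes the triangle inequality

$$
d_{ik}\le d_{ij}+d_{jk}.
$$

**Theorem 1** (Miyauchi and Sukegawa [9]) *For arbitrary real weights, the optimal solutions of* (RP) *are exactly those of* (P)*, and the optimal solutions of $(\overline{\mathrm{RP}})$ are exactly those of $(\overline{\mathrm P})$.*

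*Proof* Take either pair, and call its members the reduced and the full problem. Let $\boldsymbol d$ be any optimal solution of the reduced problem, and define $\boldsymbol D$ by

$$
D_{ij}=\max_{k\in V}\,|d_{ik}-d_{jk}|.
$$

(a) *$\boldsymbol D$ is feasible for the full problem.* Its entries lie in $[0,1]$, and they are integers if those of $\boldsymbol d$ are. It satisfies every triangle inequality, because $D_{ij}$ is the maximum-norm distance between rows $i$ and $j$ of $\boldsymbol d$.

(b) *$D_{ij}\ge d_{ij}$ for every edge.* Indeed, the terms $k=i$ and $k=j$ both equal $d_{ij}$.

(c) *$D_{ij}=d_{ij}$ if $c_{ij}\ge0$.* In this case, for every $k\ne i,j$, the reduced problem contains both $d_{ik}\le d_{ij}+d_{jk}$ and $d_{jk}\le d_{ji}+d_{ik}$. Together they say that $|d_{ik}-d_{jk}|\le d_{ij}$.

By (b) and (c), $\boldsymbol D$ differs from $\boldsymbol d$ only by increases on edges of negative weight. Thus $\boldsymbol D\ne\boldsymbol d$ would give $c(\boldsymbol D)<c(\boldsymbol d)$, which by (a) is impossible for an optimal $\boldsymbol d$. Hence $\boldsymbol d=\boldsymbol D$.

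So every optimal solution of the reduced problem is feasible for the full problem. Since the former is a relaxation of the latter, the two have the same optimal value and the same optimal solutions. □

### 2.2 Redundant constraints determined by sums of weights

The proof above uses all columns of $\boldsymbol d$ at once. Using one column at a time, and adding up the changes in the objective value, gives further redundant classes.

Fix $\lambda\in[0,1]$. Let $(\mathrm{RP}_\lambda)$ and $(\overline{\mathrm{RP}}_\lambda)$ be obtained from (P) and $(\overline{\mathrm P})$, respectively, by deleting the class

$$
x_{ij}+x_{jk}-x_{ik}\le 1\qquad \forall\text{ distinct } i,j,k\in V,\ \ c_{ij}+c_{jk}<\lambda c_{ik}.
$$

Given $\boldsymbol d$ with entries in $[0,1]$ and a vertex $l\in V$, we define $\boldsymbol a^l$ and $\boldsymbol b^l$ by

$$
a^l_{ij}=\max\{d_{ij},\,|d_{il}-d_{jl}|\},\qquad b^l_{ij}=\min\{a^l_{ij},\,d_{il}+d_{jl}\}.
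$$

Updates of the first kind occur in increase-only metric repair [4], and the second is a step of the Floyd–Warshall algorithm. For a 0–1 solution, $\boldsymbol a^l$ cuts the set $\{i\mid d_{il}=0\}$ off from the other vertices, and $\boldsymbol b^l$ also turns this set into a clique. The latter is the pivot step of Ailon, Charikar and Newman [1], whose analysis likewise charges the effect of a pivot to violated triangles.

**Lemma 1** *The entries of $\boldsymbol a^l$ and $\boldsymbol b^l$ lie in $[0,1]$, and they are integers if those of $\boldsymbol d$ are. Each triangle inequality satisfied by $\boldsymbol d$ is also satisfied by $\boldsymbol a^l$ and $\boldsymbol b^l$.*

*Proof* We omit the superscript $l$. The definitions preserve integrality and give $0\le b_{ij}\le a_{ij}\le 1$.

Suppose that $d_{ik}\le d_{ij}+d_{jk}$. Then $d_{ik}\le a_{ij}+a_{jk}$, and also

$$
|d_{il}-d_{kl}|\le|d_{il}-d_{jl}|+|d_{jl}-d_{kl}|\le a_{ij}+a_{jk}.
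$$

Hence $a_{ik}\le a_{ij}+a_{jk}$.

If $b_{ij}=a_{ij}$ and $b_{jk}=a_{jk}$, the inequality for $\boldsymbol b$ follows from $b_{ik}\le a_{ik}$. Otherwise, by the symmetry between $i$ and $k$, we may assume that $b_{ij}=d_{il}+d_{jl}$. Both terms in the minimum defining $b_{jk}$ are at least $d_{kl}-d_{jl}$. Therefore $b_{ij}+b_{jk}\ge d_{il}+d_{kl}\ge b_{ik}$. □

**Theorem 2** *For arbitrary real weights and any fixed $\lambda\in[0,1]$, the optimal solutions of $(\mathrm{RP}_\lambda)$ are exactly those of* (P)*, and the optimal solutions of $(\overline{\mathrm{RP}}_\lambda)$ are exactly those of $(\overline{\mathrm P})$.*

*Proof* Let $\boldsymbol d$ be any optimal solution of either reduced problem. For distinct $i,j,k$, let

$$
v_{ijk}=v_{kji}=\max\{0,\ d_{ik}-d_{ij}-d_{jk}\}
$$

be the violation of the constraint for $(i,j,k)$. As in Theorem 1, we only need to show that $\boldsymbol d$ is feasible for the full problem, that is, that all violations vanish.

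If $l\in\{i,j\}$, then $a^l_{ij}=b^l_{ij}=d_{ij}$. For every other $l$,

$$
a^l_{ij}=d_{ij}+v_{ijl}+v_{jil},\qquad b^l_{ij}=a^l_{ij}-v_{ilj}.
$$

The first equality holds because $v_{ijl}+v_{jil}=\max\{0,\,|d_{il}-d_{jl}|-d_{ij}\}$, and the second because $|d_{il}-d_{jl}|\le d_{il}+d_{jl}$. Consequently,

$$
(1-\lambda)a^l_{ij}+\lambda b^l_{ij}-d_{ij}=v_{ijl}+v_{jil}-\lambda v_{ilj}.
$$

Multiply by $c_{ij}$, and sum over all edges and all $l$. A given violation $v_{ijk}$ occurs three times: for the edge $\{i,j\}$ with $l=k$, for the edge $\{j,k\}$ with $l=i$, and, with the factor $-\lambda$, for the edge $\{i,k\}$ with $l=j$. We obtain

$$
\sum_{l\in V}\Big[(1-\lambda)\,c(\boldsymbol a^l)+\lambda\, c(\boldsymbol b^l)-c(\boldsymbol d)\Big]
=\sum_{i<k}\ \sum_{j\ne i,k}(c_{ij}+c_{jk}-\lambda c_{ik})\,v_{ijk}.
$$

By Lemma 1, all $\boldsymbol a^l$ and $\boldsymbol b^l$ are feasible for the reduced problem. Since $\boldsymbol d$ is optimal and $0\le\lambda\le1$, the left-hand side is nonnegative. On the right-hand side, each retained constraint has $v_{ijk}=0$, while each deleted constraint has a negative coefficient and $v_{ijk}\ge0$. Hence every $v_{ijk}$ is zero. □

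## 3 Concluding remarks

In this note, we derived both redundancy theorems of Miyauchi and Sukegawa from one observation: the constraints retained for a nonnegative edge $\{i,j\}$ say precisely that rows $i$ and $j$ of $\boldsymbol d$ are at distance $d_{ij}$ in the maximum norm. Working column by column gave a one-parameter family of redundant classes. Computational studies of reduced formulations can be found in [9,10]; we have not tested the formulations with $\lambda>0$.

Two questions seem natural. The first concerns the formulation of Koshimura et al. [6], which retains a constraint according to the sign of just one designated edge. Our proofs do not cover it, and step (c) in particular needs both inequalities for every $k$. Is there an equally direct argument for that formulation? The second concerns Theorem 2, whose proof uses the same $\lambda$ for all constraints. To what extent may $\lambda$ vary from one constraint to another?

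## References

1. Ailon, N., Charikar, M., Newman, A.: Aggregating inconsistent information: ranking and clustering. J. ACM **55**(5), Article 23 (2008)
2. Dinh, T.N., Thai, M.T.: Finding community structure with performance guarantees in complex networks. arXiv:1108.4034 (2011)
3. Dinh, T.N., Thai, M.T.: Toward optimal community detection: from trees to general weighted networks. Internet Math. **11**, 181–200 (2015)
4. Gilbert, A.C., Jain, L.: If it ain't broke, don't fix it: sparse metric repair. arXiv:1710.10655 (2017)
5. Grötschel, M., Wakabayashi, Y.: A cutting plane algorithm for a clustering problem. Math. Program. **45**, 59–96 (1989)
6. Koshimura, M., Watanabe, E., Sakurai, Y., Yokoo, M.: Concise integer linear programming formulation for clique partitioning problems. Constraints **27**, 99–115 (2022)
7. Matoušek, J.: Lectures on Discrete Geometry. Springer, New York (2002)
8. Miyauchi, A., Sonobe, T., Sukegawa, N.: Exact clustering via integer programming and maximum satisfiability. In: Proceedings of the 32nd AAAI Conference on Artificial Intelligence, pp. 1387–1394 (2018)
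9. Miyauchi, A., Sukegawa, N.: Redundant constraints in the standard formulation for the clique partitioning problem. Optim. Lett. **9**, 199–207 (2015)
10. Sukegawa, N.: On the redundancy of transitivity constraints in the clique partitioning problem. arXiv:2605.01481 (2026)
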